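# Sharp rates of approximation of real-valued Boolean functions by perceptron networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kůrková, Savický and Hlaváčková bounded the error of approximating a function of $d$ Boolean variables by $n$ hidden perceptrons in terms of its variation, its spectral norm and its $l_1$-norm. We improve all three bounds. For functions of unit variation and networks of bounded total output weight we determine the worst-case error up to a constant factor, jointly in $n$ and $d$. It is $\kappa^{-1/4}n^{-1/2}$ for all $n\le 2^{(1-\delta)d}$, where $\kappa$ is the least radius of a Hamming ball with more than $n$ points. For the spectral norm we replace $\sqrt{d/n}$ by $d^{1/4}/\sqrt n$, and for the $l_1$-norm we replace $1/\sqrt n$ by $1/\sqrt{\kappa n}$. All three new bounds are optimal up to logarithmic factors even for networks with arbitrary real weights.

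**Keywords.** Real-valued Boolean function, perceptron network, rate of approximation, variation with respect to half-spaces, spectral norm, covering number.

## 1 Introduction

By a theorem of Maurey, Jones (1992) and Barron (1993), a function in the convex hull of a bounded set of hidden units can be approximated by $n$ of these units with an error of order $n^{-1/2}$. For perceptrons with $d$ real inputs, Makovoz (1996) improved the rate to $n^{-1/2-1/(2d)}$. Siegel and Xu (2024) proved that this exponent is optimal when $d$ is fixed and the total output weight is bounded. This refinement gives nothing for binary inputs: there $2^d$ units represent every function, and for $n<2^d$ the factor $n^{-1/(2d)}$ exceeds $1/\sqrt2$.

Binary inputs were studied by Kůrková, Savický and Hlaváčková (1998). Their main results, Corollaries 3.1–3.3, bound the error in terms of three norms of the function being approximated. Two of the bounds come from an estimate that is tight for orthonormal bases, but this does not decide whether they are tight for perceptrons.

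We show that none of the three is tight. Let $\kappa$ be the least $k$ with $\sum_{j\le k}\binom dj>n$. The table gives the orders of the mean-square bounds when the respective norm equals 1. The ranges of the parameters are specified in section 3.

| Norm | Kůrková et al. | New upper bound | Lower bound, bounded weights | Lower bound, arbitrary weights |
|---|---|---|---|---|
| variation | $n^{-1/2}$ | $\kappa^{-1/4}n^{-1/2}$ | $\kappa^{-1/4}n^{-1/2}$ | $n^{-1/2}(\log 2n)^{-3/4}$ |
| spectral | $d^{1/2}n^{-1/2}$ | $d^{1/4}n^{-1/2}$ | $d^{1/4}n^{-1/2}/\log d$ | $d^{1/4}n^{-1/2}/\log(2n/\sqrt d)$ |
| $l_1$ | $n^{-1/2}$ | $(\kappa n)^{-1/2}$ | | $(n\log 2n)^{-1/2}$ |

Our main result is the first row. It gives the exact order in the Jones-Barron theorem for perceptrons on the Boolean cube.

The upper bounds have short proofs. They use, respectively, the noise stability theorem of Peres (2004), an averaging identity for the parity function due to Ardeshir, Hsu and Sanford (2023), and the Sauer-Shelah lemma.

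Most of the work is in the lower bounds. For variation we compare covering numbers and use nearly orthogonal ridge functions, as did Makovoz (1996) and Siegel and Xu (2024). To lose nothing as $d$ grows, we show that the logarithms of both covering numbers scale as $d\log 2\kappa$ per term. For arbitrary weights we count networks (see also Kůrková & Sanguineti, 2017). In the spectral case we do so after a random restriction, following Kane and Williams (2016), who also showed that approximating a single parity takes $\Theta(\sqrt d)$ threshold gates.

Section 2 contains two tools valid in any finite dimensional Hilbert space. Section 3 states the upper bounds (subsection 3.1) and the lower bounds (subsection 3.2) for perceptron networks. Section 4 describes the remaining gaps, and section 5 contains the proofs.

## 2 Rates of approximation in finite dimensional Hilbert spaces

Let $\mathcal X$ be a finite dimensional real Hilbert space and $\mathcal G\subseteq\mathcal X$. We write $\operatorname{span}_n\mathcal G$ and $\operatorname{conv}_n\mathcal G$ for the sets of linear and of convex combinations of at most $n$ elements of $\mathcal G$. The set $\operatorname{span}_{n,B}\mathcal G$ consists of the combinations $\sum_{i\le n}c_ig_i$ whose *total weight* $\sum|c_i|$ is at most $B$.

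For $M\subseteq\mathcal X$, we denote by $\|f-M\|$ the distance of $f$ from $M$, and by $N(M,\varepsilon)$ the least number of closed balls of radius $\varepsilon$ covering $M$. The symbol $\log$ denotes the binary logarithm. The letters $c,C$ denote positive constants that may change between occurrences; they are absolute unless a dependence is stated.

### 2.1 An upper bound for approximating sets close to a subspace

For linear combinations, it is standard to split off a subspace before applying the Jones-Barron theorem. The next theorem does so while keeping the combination convex. It is a deterministic counterpart of the rounding method of Bansal (2019).

**Theorem 2.1** *Let $L\subseteq \mathcal X$ be a subspace of dimension $D$, and let $\sigma>0$ satisfy $\|g-L\|\le\sigma$ for all $g\in\mathcal G$. Then for every $f\in\operatorname{conv}\mathcal G$ and every positive integer $n$,*
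$$\|f-\operatorname{conv}_{n+2D+2}\mathcal G\|\le\sigma\sqrt{2/n}.$$

### 2.2 A lower bound for sums of nearly orthogonal vectors

Call a random unit vector $\psi$ *$(m,\lambda)$-spread* if $\psi$ and $-\psi$ have the same distribution and
$$\mathbb E\,e^{\lambda\langle v,\psi\rangle}\le1+1/m\quad\text{for every possible value $v$ of $\psi$.}$$
For example, a random element of an orthonormal basis, taken with a random sign, is $(m,\ln(\dim\mathcal X/m))$-spread for $m\le\dim\mathcal X$.

**Theorem 2.2** *Let $F$ be the sum of $m$ independent copies of an $(m,\lambda)$-spread vector, where $\lambda\ge100$. If $\ln N(M,\sqrt m/8)\le m\lambda/8$, then $\|F-M\|\ge\sqrt m/8$ with probability at least $0.9$.*

## 3 Approximation by perceptron networks on the Boolean cube

Let $\mathcal B_d$ be the space of real functions on $\{-1,1\}^d$ with the inner product $\langle f,g\rangle=2^{-d}\sum_xf(x)g(x)$. This differs from the setting of Kůrková et al. (1998) only by an affine change of variables and a scaling of the norm.

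Let $\mathcal H_d$ be the set of perceptrons $\operatorname{sgn}(w\cdot x+w_0)$, where $\operatorname{sgn}0=1$. It contains the constants $\pm1$ and is closed under negation. For every affine function $\ell$,
$$\mathbf 1[\ell=0]=\tfrac12\big(\operatorname{sgn}\ell+\operatorname{sgn}(-\ell)\big).\tag{1}$$

We consider the following three norms.

- The *variation* $V(f)$ is the least total weight of a representation of $f$ as a linear combination of perceptrons.
- The *spectral norm* is $\|\hat f\|_1=\sum_S|\hat f(S)|$, where $\hat f(S)=\langle f,\chi_S\rangle$ and $\chi_S(x)=\prod_{j\in S}x_j$.
- The *$l_1$-norm* is $\|f\|_{1,\mathcal E}=2^{-d/2}\sum_x|f(x)|$. It corresponds to the orthonormal basis $\mathcal E_d$ of normalized indicators of points.

For $1\le n<2^d$ put
$$\kappa=\kappa(n)=\min\Big\{k:\ \sum_{j\le k}\binom dj>n\Big\}.$$
Then $2^{\kappa-1}\le n<(ed/\kappa)^\kappa$. For $n\ge 2$, $\kappa$ is of order $1+\log n/\log(2d/\log n)$. It is bounded when $n$ is polynomial in $d$, and of order $d$ when $n$ is exponential.

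### 3.1 Upper bounds on rates of approximation

In this notation, Corollaries 3.1–3.3 of Kůrková et al. give the errors $V(f)/\sqrt n$ with $n$ units, $\|\hat f\|_1/(2\sqrt n)$ with $dn+1$ units, and $\|f\|_{1,\mathcal E}/(2\sqrt n)$ with $n+1$ units. We improve them in this order.

**Theorem 3.1** *For every $f\in\mathcal B_d$ and $1\le n<2^d$,*
$$\|f-\operatorname{span}_{n,V(f)}\mathcal H_d\|\le\frac{C\,V(f)}{\kappa^{1/4}\sqrt n}.$$

**Theorem 3.2** *Let $f\in\mathcal B_d$, let $\mu$ be any probability distribution on the cube, and put $B=2\sqrt d\,\|\hat f\|_1$. For every $n$ there exist $g,g'\in\operatorname{span}_{2n,B}\mathcal H_d$ with*
$$\|f-g\|_{L_2(\mu)}\le\frac{\sqrt2\,d^{1/4}\|\hat f\|_1}{\sqrt n},\qquad\|f-g'\|_\infty\le\frac{3\,d^{3/4}\|\hat f\|_1}{\sqrt n}.$$

In the maximum norm, sampling whole parities as in Bruck and Smolensky (1992) gives $d$ in place of $d^{3/4}$. For a single parity and ReLU units, a bound of the second kind was proved by Ardeshir et al. (2023).

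**Theorem 3.3** *For every $f\in\mathcal B_d$ and $1\le n<2^d$,*
$$\|f-\operatorname{span}_n\mathcal H_d\|\le\frac{C\,\|f\|_{1,\mathcal E}}{\sqrt{\kappa n}}.$$

The proof uses hyperplanes that meet the cube in prescribed sets, as in Aaronson et al. (2021).

### 3.2 Lower bounds on rates of approximation

The input weights of the perceptrons are unrestricted throughout. The first theorem shows that Theorem 3.1 is optimal up to a constant factor, even if the total weight may exceed $V(f)$ by a fixed power of $2\kappa$.

**Theorem 3.4** *For all $0<\delta<1$ and $b\ge1$ there exist $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $n\le2^{(1-\delta)d}$ and $B=(2\kappa)^b$, then some $f\in\mathcal B_d$ with $V(f)\le1$ satisfies*
$$\|f-\operatorname{span}_{n,B}\mathcal H_d\|\ge\frac{c}{\kappa^{1/4}\sqrt n}.$$

In particular, throughout this range,
$$\sup_{f\in\operatorname{conv}\mathcal H_d}\|f-\operatorname{conv}_n\mathcal H_d\|=\Theta\big(\kappa^{-1/4}n^{-1/2}\big).$$
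For exponential $n$ this order is $d^{-1/4}n^{-1/2}$, and it stays the same for every total weight polynomial in $d$.

The next theorem puts no restriction on the output weights.

**Theorem 3.5** *For every $0<\delta<1$ there exist $c>0$ and $d_0$ such that the following hold for $d\ge d_0$ and $n\le2^{(1-\delta)d}$.*

*(a) Some $f$ with $V(f)\le1$ satisfies $\|f-\operatorname{span}_n\mathcal H_d\|\ge c\,n^{-1/2}(\log2n)^{-3/4}$.*

*(b) If $n\ge\sqrt d$, then some $f$ with $\|\hat f\|_1\le1$ satisfies*
$$\|f-\operatorname{span}_n\mathcal H_d\|\ge\frac{c\,d^{1/4}}{\sqrt n\,\log(2n/\sqrt d)}.$$

*(c) Some $f$ with $\|f\|_{1,\mathcal E}\le1$ satisfies $\|f-\operatorname{span}_n\mathcal H_d\|\ge c\,(n\log2n)^{-1/2}$.*

By (c), Theorem 3.3 is optimal up to a constant factor for $2^{\delta d}\le n\le2^{(1-\delta)d}$, and up to $\mathcal O(\sqrt{\log d})$ for smaller $n$. By (b), the exponent $1/4$ in Theorem 3.2 is optimal whenever $n\ge\sqrt d$ and $\log n=d^{o(1)}$. The endpoint $n\approx\sqrt d$ corresponds to the result of Kane and Williams (2016) on a single parity.

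For polynomial total weight, the exponent $1/4$ remains optimal even for exponentially large networks.

**Theorem 3.6** *Let $d$ be sufficiently large, $\sqrt d\le n\le2^{d/20}$ and $1\le B\le2^{d/20}$. Then some $f$ with $\|\hat f\|_1\le1$ satisfies*
$$\|f-\operatorname{span}_{n,B}\mathcal H_d\|\ge\frac{c\,d^{1/4}}{\sqrt n\,\log2B}.$$

## 4 Discussion

For convex combinations of perceptrons on the cube, the Jones-Barron rate is of the right order exactly as long as $n$ is polynomial in $d$. Beyond that, the network can reproduce all Fourier coefficients of degree up to about $\kappa$, and Theorem 3.4 shows that this accounts for the whole possible gain. For the spectral norm, the number of units sufficient for error $\varepsilon$ drops from $\mathcal O(d/\varepsilon^2)$ to $\mathcal O(\sqrt d/\varepsilon^2)$.

Some gaps remain. We do not know whether the logarithms in Theorem 3.5(b) and Theorem 3.6 can be removed, or whether Theorem 3.4 holds for arbitrary output weights. We have not shown that the exponent $3/4$ in the maximum norm is optimal. Finally, our hard functions are random rather than explicit. The question of Kůrková et al. on exact representation of the inner product mod 2 is a separate one, and was answered by Tomar (2026).

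## 5 Proofs

We use the following known facts.

**(F1)** Every $h\in\mathcal H_d$ satisfies $\sum_{|S|\ge k}\hat h(S)^2\le C/\sqrt k$ for $k\ge1$ (Peres, 2004; O'Donnell, 2014, section 5.5).

**(F2)** For $0<\eta\le1/2$, the set $\mathcal H_d$ contains an $\eta$-net of size at most $\eta^{-Cd}$ (Haussler, 1995). In particular, $|\mathcal H_d|\le2^{Cd^2}$.

**(F3)** Let $\gamma(M)=\mathbb E\sup_{u\in M}\langle G,u\rangle$, where $G$ is a standard Gaussian vector. The inequalities of Sudakov and Dudley (see Vershynin, 2018) state that
$$c\,\varepsilon\sqrt{\ln N(M,\varepsilon)}\le\gamma(M)\le C\int_0^\infty\sqrt{\ln N(M,t)}\,dt .$$

**(F4)** A polynomial $p$ of degree $l$ in independent random signs satisfies $\|p\|_{L_q}\le q^{l/2}\|p\|_{L_2}$ for $q\ge1$ (Bonami's inequality; see O'Donnell, 2014, chapter 9).

**(F5)** If at least $j$ coordinates of $w$ have modulus at least $t>0$, then for uniform $x$ the sum $w\cdot x$ lies in a given interval of length $t$ with probability at most $1/\sqrt j$ (Erdős, 1945).

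**(F6)** A subset of the cube with more than $\sum_{j<k}\binom dj$ points takes all $2^k$ patterns on some $k$ coordinates (the Sauer-Shelah lemma; see Vershynin, 2018).

**(F7)** An $n$-dimensional ball of radius $\rho$ has volume at most $(5\rho/\sqrt n)^n$, and it can be covered by $(1+2\rho/\varepsilon)^n$ balls of radius $\varepsilon$.

**Proof of Theorem 2.1.**

Let $P$ be the orthogonal projection onto $L$. Write $f=\sum p_ig_i$ as a convex combination, repeating elements so that all $p_i\le1/n$, and put $v_i=g_i-Pg_i$. Let $q$ maximize
$$\Phi(q)=2\sigma^2\sum q_i^2-\Big\|\sum(q_i-p_i)v_i\Big\|^2$$
subject to $0\le q_i\le1/n$, $\sum q_i=1$ and $\sum q_iPg_i=Pf$. Since $\Phi(q)\ge\Phi(p)\ge0$,
$$\Big\|f-\sum q_ig_i\Big\|^2=\Big\|\sum(q_i-p_i)v_i\Big\|^2\le2\sigma^2\sum q_i^2\le2\sigma^2/n.$$

At most $n$ of the $q_i$ equal $1/n$. Let $J=\{i:0<q_i<1/n\}$. The directions supported on $J$ that preserve the equality constraints form a space $T$ of dimension at least $|J|-D-1$. The second derivative of $\Phi$ along any $z\in T$ is nonpositive, so $2\sigma^2\sum z_i^2\le\|\sum z_iv_i\|^2$. Summing over an orthonormal basis of $T$ gives
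$$2\sigma^2(|J|-D-1)\le\sum_{i\in J}\|v_i\|^2\le\sigma^2|J|.$$
Hence $|J|\le2D+2$. □

**Proof of Theorem 2.2.**

Write $F=\psi_1+\dots+\psi_m$. By symmetry, $\mathbb E\cosh(\lambda\langle v,\psi\rangle)\le1+1/m$, so $\mathbb E\langle v,\psi\rangle^2\le2/(m\lambda^2)$. The terms of $\|F\|^2-m=2\sum_{i<j}\langle\psi_i,\psi_j\rangle$ are centered and uncorrelated. Hence $\|F\|^2$ has mean $m$ and variance at most $4m/\lambda^2$.

Put $\Phi(u)=\mathbb E\,e^{\lambda\langle u,\psi\rangle}$. Exchanging the expectations gives $\mathbb E\,\Phi(F)\le(1+1/m)^m\le e$. Therefore $F$ lies in
$$T=\{u:\|u\|^2\ge m/2,\ \Phi(u)\le100\}$$
except with probability at most $16/\lambda^2+e/100<0.03$.

Consider a ball of radius $\sqrt m/4$ that meets $T$, and fix a point $u$ of the intersection. If $F$ also lies in the intersection, then $\langle u,F\rangle\ge3m/8$. By Markov's inequality, this has probability at most $(100e^{-3\lambda/8})^m\le e^{-m\lambda/4}$.

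The points at distance less than $\sqrt m/8$ from $M$ are covered by $e^{m\lambda/8}$ balls of radius $\sqrt m/4$. So $F$ is such a point with probability at most $0.03+e^{-m\lambda/8}<0.1$. □

**Proof of Theorem 3.1.**

We may assume $V(f)=1$, so that $f\in\operatorname{conv}\mathcal H_d$. For $n<5$ the zero function suffices. Otherwise put $n'=\lfloor n/5\rfloor$ and $k=\kappa(n')$. We first check that
$$\kappa(n)\le12k.\tag{2}$$
The size of a Hamming ball at least doubles when its radius increases by one, provided the new radius is at most $d/3$. Since $n<5(n'+1)$, we get $\kappa(n)\le k+3$ if $k+3\le d/3$. Otherwise $\kappa(n)\le d<3(k+3)$. This proves (2).

The space $L=\operatorname{span}\{\chi_S:|S|<k\}$ has dimension at most $n'$. By (F1), Theorem 2.1 applies with $\sigma=Ck^{-1/4}$. It gives a convex combination of at most $3n'+2\le n$ perceptrons with error at most $Ck^{-1/4}/\sqrt{n'}$. Now use (2). □

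**Proof of Theorem 3.2.**

Assume $\|\hat f\|_1=1$, so that $B=2\sqrt d$. Choose a set $S$ with probability $|\hat f(S)|$ and, independently, a uniform vertex $y$. Let $s=|S|$, and let $E$ be the set of vertices that differ from $y$ in exactly $\lfloor s/2\rfloor$ coordinates of $S$. Given $S$, each fixed $x$ lies in $E$ with the same probability
$$p_s=2^{-s}\binom s{\lfloor s/2\rfloor}\ge1/B.$$
This is the observation of Ardeshir et al. (2023).

Put $Z=p_s^{-1}\operatorname{sgn}(\hat f(S))\,\chi_S\mathbf 1_E$. The set $E$ is the zero set of an affine function, and $\chi_S$ is constant on it. Hence $Z\in\operatorname{span}_{2,B}\mathcal H_d$ by (1). For every $x$,
$$\mathbb EZ(x)=f(x),\qquad\mathbb EZ(x)^2\le B,\qquad|Z(x)|\le B.$$
The average $\bar Z$ of $n$ independent copies of $Z$ therefore satisfies $\mathbb E\|f-\bar Z\|_{L_2(\mu)}^2\le B/n$. This proves the first bound.

Let $\varepsilon=3d^{3/4}/\sqrt n$. If $\varepsilon\ge1$, take $g'=0$. Otherwise Bernstein's inequality gives, for each $x$,
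$$\Pr[|\bar Z(x)-f(x)|>\varepsilon]\le2\exp\Big(-\frac{n\varepsilon^2}{2B+2(B+1)\varepsilon/3}\Big)\le2e^{-n\varepsilon^2/(3B)}=2e^{-3d/2}.$$
This is less than $2^{-d}$, so some value of $\bar Z$ works for all $x$. □

**Proof of Theorem 3.3.**

For $n<5$ or $f=0$ the zero function suffices. Otherwise let $n'=\lfloor n/5\rfloor$ and $k=\kappa(n')$.

We claim that every set of more than $n'$ vertices contains $k$ points that form the entire intersection of the cube with a hyperplane. By (F6), there are a set $I$ of $k$ coordinates and points $a_i$, $i\in I$, of the given set such that, within $I$, the point $a_i$ has its only $+1$ at position $i$. An affine combination $\sum t_ia_i$ has coordinate $2t_i-1$ at $i\in I$. So it is a vertex only if it is one of the $a_i$. A generic hyperplane through these points contains no vertex outside their affine hull, which proves the claim.

Put $\tau=\sum_x|f(x)|/(n'k)$. Let $g$ be obtained by rounding the values of $f$ towards zero to multiples of $\tau$. Then
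$$\|f-g\|^2\le2^{-d}\tau\sum_x|f(x)|=\|f\|_{1,\mathcal E}^2/(n'k).$$

Starting from $g$, repeat the following step. If the current function has more than $n'$ nonzero values of the same sign, choose $k$ of these points by the claim and move their values by $\tau$ towards zero. Each step lowers the sum of absolute values by $k\tau$, so there are at most $n'$ steps. By (1), each step costs two perceptrons.

At the end at most $2n'$ nonzero values remain. They cost one perceptron each and one common constant. Thus $g\in\operatorname{span}_{4n'+1}\mathcal H_d$, and (2) completes the proof. □

For Theorem 3.4 we need spread vectors of small variation, and an upper bound on the covering numbers of networks. Put $c_0=10^{-5}$.

**Lemma 5.1** *(a) Let $k$ be a sufficiently large integer, $q_0=d/(3200k)\ge64$ and $m\le q_0^{k/4}$. Let $Q$ be the orthogonal projection onto $\operatorname{span}\{\chi_S:|S|\ge k\}$. Then there is an $(m,c_0d\ln k)$-spread vector in $\mathcal B_d$, each of whose values has the form $Qu$ with $V(u)\le C_1k^{1/4}$. Here $C_1\ge1$ is an absolute constant.*

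*(b) Let $0<\delta<1$, let $d$ be sufficiently large in terms of $\delta$, and let $m\le2^{(1-\delta)d}$. Then the same conclusion holds with $k=d$, with $Q$ replaced by the identity, and with $C_1$ depending on $\delta$.*

**Proof.**

Fix a smooth even probability density $\omega$ supported on $1\le|\theta|\le2$, and let $\phi(s)=\int e^{\mathrm i\theta s}\omega(\theta)\,d\theta$. This is a real Schwartz function. Put $e_\alpha(x)=e^{\mathrm i\alpha\cdot x}$ and
$$\phi_w(x)=\phi(w\cdot x)=\int e_{\theta w}(x)\,\omega(\theta)\,d\theta .$$
Since $\phi(s)=\frac12\int\phi'(t)\operatorname{sgn}(s-t)\,dt$, we have $V(\phi_w)\le C$ for every $w$. With the Hermitian extension of the inner product,
$$\hat e_\alpha(S)=\prod_{j\in S}\mathrm i\sin\alpha_j\prod_{j\notin S}\cos\alpha_j,\qquad\langle e_\alpha,e_\beta\rangle=\prod_j\cos(\alpha_j-\beta_j).\tag{3}$$

In both parts we start from a vector $w$ with independent coordinates, uniform on $[-2a,-a]\cup[a,2a]$ for a suitable $a$. The spread vector will be $\psi_w=Q\phi_w/\|Q\phi_w\|$ with an independent random sign. Fix a possible value $v$ of $w$, and put $X=\langle\psi_v,\psi_w\rangle$ and $\lambda=c_0d\ln k$. It suffices to show that $\|Q\phi_w\|^2\ge c/\sqrt k$ always holds and that $\mathbb E\cosh\lambda X\le1+1/m$. Below, $\theta$ and $\theta'$ range over the support of $\omega$, and $|w|$ is the Euclidean length.

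*Part (a).* Let $R=2\sqrt k$ and $a=R/\sqrt d$. Then $a\le1/40$ and $|w|\le2R$. All angles below have modulus at most $1/5$, where $e^{-t^2}\le\cos t\le e^{-t^2/2}$.

*Step 1: the norm.* By (3),
$$\|\phi_w\|^2\ge\iint e^{-4R^2(\theta-\theta')^2}\omega(\theta)\omega(\theta')\,d\theta\,d\theta'\ge c/R.$$
For $\alpha=\theta w$ we have $\sin^2\alpha_j\ge0.9a^2$, so
$$\|e_\alpha-Qe_\alpha\|^2\le2^k\sum_S2^{-|S|}|\hat e_\alpha(S)|^2=2^k\prod_j\big(1-\tfrac12\sin^2\alpha_j\big)\le2^ke^{-1.8k}\le e^{-k}.$$
Hence $\|\phi_w-Q\phi_w\|\le e^{-k/2}$, and $\|Q\phi_w\|^2\ge c/R$ for large $k$.

*Step 2: large values of $X$.* Suppose that $w$ has distance at least $k^{1/4}$ from the line spanned by $v$. Then $|\theta w-\theta'v|\ge k^{1/4}$ for all $\theta,\theta'$. By (3) and Step 1,
$$|X|\le CR\big(e^{-\sqrt k/2}+e^{-k}\big)\le1/\ln k.$$
The remaining vectors $w$ are covered by $Ck^{1/4}$ balls of radius $2k^{1/4}$. The density of $w$ is at most $(2a)^{-d}$, so by (F7) each ball has probability at most $(2.5k^{-1/4})^d$. Thus, for large $k$,
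$$\Pr[|X|>1/\ln k]\le k^{-d/8}.\tag{4}$$

*Step 3: moments of $X$.* Let $\alpha=\theta'v$, $\beta=\theta w$ and $t_j=\tan\alpha_j\tan\beta_j$. By (3),
$$\langle Qe_\alpha,e_\beta\rangle=\Big(\prod_j\cos\alpha_j\cos\beta_j\Big)\sum_{l\ge k}\ \sum_{|S|=l}\ \prod_{j\in S}t_j.$$
Condition on the moduli $|w_j|$. The first factor is then a constant in $[0,e^{-R^2}]$. The $t_j$ have independent uniform signs and fixed moduli at most $20a^2$.

Let $1\le q\le q_0$ and $z=q/(2q_0)=400qR^2/d\le1/2$. By (F4), the inner sum over $|S|=l$ has $L_q$-norm at most
$$q^{l/2}\binom dl^{1/2}(20a^2)^l\le z^{l/2}R^l/\sqrt{l!}.$$
By the Cauchy-Schwarz inequality, the sum of these bounds over $l\ge k$ is at most $\sqrt2\,z^{k/2}e^{R^2/2}$. Integrating over $\theta,\theta'$ and using Step 1, we obtain for large $k$
$$\|X\|_{L_q}\le CRe^{-R^2/2}z^{k/2}\le\Big(\frac q{2q_0}\Big)^{k/2}\qquad(1\le q\le q_0).\tag{5}$$

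*Step 4: the exponential moment.* Put $\tau=2^{-k/4}$ and $Y=|X|\,\mathbf 1[|X|\le\tau]$. By (5) with $q=q_0$,
$$\Pr[|X|>\tau]\le2^{-kq_0/4}=2^{-d/12800}.$$
Moreover, $\|Y\|_{L_q}\le\tau q/q_0$ for all $q\ge1$. This follows from (5) for $q\le q_0$ and is trivial for $q>q_0$. Since $\lambda\le q_0k\ln k$ and $q!\ge(q/e)^q$, for large $k$ we get
$$\mathbb Ee^{2\lambda Y}\le\sum_{q\ge0}(2e\lambda\tau/q_0)^q\le2.$$
Using $\cosh t-1\le te^t$ for $t\ge0$, the Cauchy-Schwarz inequality, and (5) with $q=2$, we find
$$\mathbb E\cosh\lambda Y-1\le\sqrt2\,\lambda q_0^{-k/2}\le\tfrac12q_0^{-k/4}.$$
Adding the contributions of $\tau<|X|\le1/\ln k$ and, by (4), of $1/\ln k<|X|\le1$ gives
$$\mathbb E\cosh\lambda X-1\le\tfrac12q_0^{-k/4}+e^{c_0d}2^{-d/12800}+k^{c_0d-d/8}.$$
As $d$ is large, the last two terms sum to at most $\frac122^{-c_0d}$. Since $q_0\ge64$, we have $q_0^{k/4}\le2^{c_0d}$. So the right side is at most $q_0^{-k/4}\le1/m$.

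*Part (b).* Constants may now depend on $\delta$. Fix $a\ge2$ with $1+1/a\le2^{\delta/2}$.

For each $x$, the local limit theorem for bounded densities (Feller, 1971, section XV.5) gives $\Pr[|w\cdot x|\le1/2]\ge c/\sqrt d$. Since $\phi\ge1/2$ on $[-1/2,1/2]$, we get $\mathbb E\|\phi_w\|^2\ge2c'/\sqrt d$ for some $c'>0$. As $\|\phi_w\|\le1$, the event $\|\phi_w\|^2\ge c'/\sqrt d$ has probability at least $c'/\sqrt d\ge1/d$. We condition $w$ on this event. This gives the required norm bound and increases expectations of nonnegative variables by a factor of at most $d$.

Before conditioning, $\mathbb E\sin(\theta w_j)\cos(\theta w_j)=0$, and both $\mathbb E\sin^2\theta w_j$ and $\mathbb E\cos^2\theta w_j$ are at most $(1+1/a)/2$. By (3), $\mathbb E|\langle\psi_v,e_{\theta w}\rangle|^2\le2^{-(1-\delta/2)d}$. Hence, after conditioning,
$$\mathbb EX^2\le Cd^{3/2}\,2^{-(1-\delta/2)d}.$$

Next, $|\cos t|\le\exp(-\operatorname{dist}(t,\pi\mathbb Z)^2/2)$ for all $t$. If $\theta w-\theta'v$ has distance at least $d^{1/4}$ from $\pi\mathbb Z^d$ for all $\theta,\theta'$, then (3) gives $|X|\le C\sqrt d\,e^{-\sqrt d/2}\le1/\lambda$. Otherwise, since $|v|,|w|\le2a\sqrt d$, the distance is at most $2d^{1/4}$ for some pair $(\theta,\theta')$ from a fixed grid of $Cd$ pairs.

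Before conditioning, the coordinates of $\theta w$ modulo $\pi$ are independent, with densities at most $1/\pi+1/a<1$. By (F7), each grid pair contributes probability at most $(10d^{-1/4})^d$. Thus $\Pr[|X|>1/\lambda]\le d^{-d/8}$ after conditioning. For large $d$,
$$\mathbb E\cosh\lambda X-1\le\lambda^2\,\mathbb EX^2+d^{c_0d-d/8}\le2^{-(1-\delta)d}\le 1/m.\qquad\square$$

**Lemma 5.2** *For $B\ge1$ and $0<\varepsilon,\eta\le1/2$,*
$$\ln N(\operatorname{span}_{n,B}\mathcal H_d,\varepsilon)\le C\Big(nd\ln\frac1\eta+n\ln\frac B\varepsilon+\frac{B^2\eta d}{\varepsilon^2}\Big).$$

**Proof.**

For $h\in\mathcal H_d$ let $h'$ be a nearest element of the $\eta$-net from (F2). Split a network as $\sum c_ih_i'+\sum c_i(h_i-h_i')$.

The first sum has norm at most $B$ and lies in one of $\eta^{-Cdn}$ subspaces of dimension at most $n$. Covering these sums within $\varepsilon/2$ by (F7) accounts for the first two terms.

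The second sum lies in $B\operatorname{conv}U$, where $U=\{\pm(h-h'):h\in\mathcal H_d\}$. The set $U$ lies in a ball of radius $\eta$, and $\ln N(U,t)\le Cd\ln(1/t)$ for $t\le1/2$ by (F2). By Dudley's inequality,
$$\gamma(B\operatorname{conv}U)=B\gamma(U)\le CB\int_0^\eta\sqrt{d\ln(1/t)}\,dt\le CB\sqrt{\eta d}.$$
Sudakov's inequality at radius $\varepsilon/2$ gives the third term. □

**Proof of Theorem 3.4.**

Put $m=An$. We choose a large integer $A$ depending only on $b$, then a large integer $K$, and then $d_0$.

If $d\ge e(3200K)^2\kappa$, put $k=K\kappa$. Then $q_0=d/(3200k)\ge(ed/\kappa)^{1/2}\ge64$, and
$$q_0^{k/4}\ge(ed/\kappa)^{K\kappa/8}\ge e^{K/8-1}n\ge m.$$
So Lemma 5.1(a) applies. Otherwise put $k=d$ and apply Lemma 5.1(b) with $\delta/2$. In both cases $\kappa\le k\le e(3200K)^2\kappa$ and $B\le k^{2b}$, and we have an $(m,\lambda)$-spread vector with $\lambda=c_0d\ln k\ge100$.

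Let $F$ be the sum of $m$ independent copies of this vector, and put $\Lambda=C_1k^{1/4}m$. Every value of $F$ has the form $\Lambda Qf$ with $V(f)\le1$. Put
$$M=\Lambda Q(\operatorname{span}_{n,B}\mathcal H_d),\qquad\varepsilon=\frac{\sqrt m}{8\Lambda}=\frac1{8C_1k^{1/4}\sqrt m}.$$
For large $d$ we have $\ln(1/\varepsilon)\le d$. Since $Q$ is a contraction, Lemma 5.2 with $\eta=k^{-4b-1}$ gives
$$\ln N(M,\sqrt m/8)\le C\,b\,nd\ln k+C\,C_1^2k^{-1/2}md,$$
where $C$ is absolute.

The first term is at most $m\lambda/16$ if $A\ge16Cb/c_0$. The second is at most $m\lambda/16$ if $k$ is large in terms of $C_1$. This is ensured by the choice of $K$ in the first case, where $C_1$ is absolute, and by the choice of $d_0$ in the second.

By Theorem 2.2, some $f$ with $V(f)\le1$ satisfies $\|f-g\|\ge\|Qf-Qg\|\ge\varepsilon$ for all $g\in\operatorname{span}_{n,B}\mathcal H_d$. Finally, $\varepsilon\ge c\,\kappa^{-1/4}n^{-1/2}$ with $c$ depending only on $\delta$ and $b$. □

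**Lemma 5.3** *There is an absolute constant $C_2$ with the following property. Let $F$ be the sum of $m$ independent copies of an $(m,\lambda)$-spread vector in $\mathcal B_r$, where $\lambda\ge100$ and $m\lambda\ge C_2nr^2$. Then $\|F-\operatorname{span}_n\mathcal H_r\|\ge\sqrt m/8$ with probability at least $0.8$.*

**Proof.**

Let $M$ consist of the elements of $\operatorname{span}_n\mathcal H_r$ of norm at most $4\sqrt m$. By (F2) and (F7), $N(M,\sqrt m/8)\le(65\cdot2^{Cr^2})^n$, so Theorem 2.2 applies. Since $\mathbb E\|F\|^2=m$, we have $\|F\|\le4\sqrt m$ with probability at least $15/16$. In that case a best approximation of $F$ lies in $M$, because it is an orthogonal projection of $F$. □

For a vertex $x$ and a set $I$ of coordinates, let $[x,I]$ be the subcube of vertices that agree with $x$ outside $I$. The next lemma is a form of the restriction lemma of Kane and Williams (2016).

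**Lemma 5.4** *Let $I$ be a random set containing each coordinate with probability at most $\rho$, and let $x$ be an independent uniform vertex. Then any $h\in\mathcal H_d$ is nonconstant on $[x,I]$ with probability at most $8\rho\sqrt d$.*

**Proof.**

Let $h=\operatorname{sgn}(w\cdot x+w_0)$, with the coordinates ordered so that $|w_1|\ge\dots\ge|w_d|$. If $h$ is nonconstant on $[x,I]$, then $\sum_{j\in I}|w_j|>0$ and $|w\cdot x+w_0|\le2\sum_{j\in I}|w_j|$. This range is a union of intervals, four of length $|w_j|$ for each $j\in I$ with $w_j\ne0$. By (F5), its probability given $I$ is at most $4\sum_{j\in I}j^{-1/2}$. The expectation of this sum is at most $8\rho\sqrt d$. □

**Proof of Theorem 3.5.**

Constants may depend on $\delta$. Fix an integer $A$ with $A\min(c_0,\delta/3)\ge C_2$, then a large integer $K$, and let $d\ge K$. Put $t=n$ in (a) and (c), and $t=n/\sqrt d$ in (b). Let
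$$r=\min(d,\lceil K\log2t\rceil).$$
Then $r\ge K$ and $t\le2^{(1-\delta)r}$.

Put $n'=n$ in (a) and (c), and $n'=\lceil32rt\rceil+1$ in (b). Let $m=An'r$. For large $K$ we have $m\le34Ar^2t\le2^{(1-\delta/2)r}$. A randomly signed element of an orthonormal basis of $\mathcal B_r$ is thus $(m,\lambda)$-spread with $\lambda\ge\delta r/3$. Lemma 5.3 with $n'$ units applies to it, and also to the vector given by Lemma 5.1(b) in dimension $r$ with parameter $\delta/2$.

(a) The vector from Lemma 5.1(b) yields $f=F/(C_1r^{1/4}m)$ with $V(f)\le1$ and error at least $c\,r^{-3/4}n^{-1/2}$. Regard $f$ as a function of $d$ variables. Its variation does not increase. The lower bound persists, because fixing the additional variables in a network gives a network in $r$ variables.

(c) The basis $\mathcal E_r$ yields $f=F/m$ with $\|f\|_{1,\mathcal E}\le1$ and error at least $c\,(nr)^{-1/2}$. Place $2^{(d-r)/2}f$ on an $r$-dimensional subcube and extend it by zero. This preserves the $l_1$-norm, and the error on that subcube alone gives the bound.

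(b) Let $f=\frac1m\sum_{j\le m}\pm\chi_{S_j}$, with independent uniform signs and sets $S_j\subseteq\{1,\dots,d\}$. On each fixed $r$-dimensional subcube, $mf$ is distributed as the sum $F$ for the Fourier basis of $\mathcal B_r$. By Lemma 5.3 and averaging, we can fix $f$ whose restriction has distance at least $1/(8\sqrt m)$ from $\operatorname{span}_{n'}\mathcal H_r$ on at least $0.8$ of these subcubes.

Let $g\in\operatorname{span}_n\mathcal H_d$. By Lemma 5.4 with $\rho=r/d$, on average at most $8rt$ of its units are nonconstant on a random $r$-dimensional subcube. The constant units merge into one. By Markov's inequality, the restriction of $g$ lies in $\operatorname{span}_{n'}\mathcal H_r$ on at least $3/4$ of the subcubes. Both properties hold on at least half of the subcubes, so
$$\|f-g\|^2\ge\frac1{128m}\ge\frac{c}{t\,(\log2t)^2}.\qquad\square$$

**Proof of Theorem 3.6.**

We take an average of random parities. We show that each perceptron contributes to only a few of them, whereas each parity needs nearly $\sqrt d$ contributing perceptrons.

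*Step 1: choice of the parities.* Let $m\le2^{d/16}$, to be fixed at the end, and let $S_1,\dots,S_m$ be independent uniform sets. Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{\chi_T:|T\triangle S_j|\le d/50\}$. Its rank is at most $(50e)^{d/50}\le2^{d/6}$. Hence $\mathbb E\|P_ju\|^2\le2^{-5d/6}\|u\|^2$ for each fixed $u$.

Call $j$ *heavy* for $u$ if $\|P_ju\|>2^{-d/6}\|u\|$. This has probability at most $2^{-d/2}$, independently for different $j$. So $u$ has at least $t$ heavy indices with probability at most $(m2^{-d/2})^t\le2^{-dt/4}$.

For $h\in\mathcal H_d$ and $l\ge1$, let $h^{(l)}$ be a nearest element of a fixed $2^{-l}$-net from (F2). Then $h^{(l)}=h$ for $l\ge d$. For each $l\ge2$ there are at most $2^{Cdl}$ functions of the form $h^{(l)}$ or $h^{(l)}-h^{(l-1)}$. By a union bound, there is an absolute constant $A\ge1$ such that, with probability tending to 1, each of them has at most $Al$ heavy indices, simultaneously for all $l$.

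By Hoeffding's inequality, all sets $S_j$ and $S_j\triangle S_{j'}$, $j\ne j'$, have size at least $d/4$, except with probability at most $m^2e^{-d/8}=o(1)$. Fix sets with all these properties and put $f=\frac1m\sum_j\chi_{S_j}$. The ranges of the $P_j$ are mutually orthogonal, and $P_jf=\chi_{S_j}/m$.

Let $L=\lceil C\log2B\rceil$ with $C$ large, and let $J(h)$ be the set of heavy indices of $h^{(L)}$. Then $|J(h)|\le AL$. Writing $h=h^{(L)}+\sum_{l>L}(h^{(l)}-h^{(l-1)})$, we obtain for large $d$
$$\sum_{j\notin J(h)}\|P_jh\|\le m2^{-d/6}+\sum_{l>L}3\cdot2^{-l}\big(Al+m2^{-d/6}\big)\le\frac1{100B}.\tag{6}$$

*Step 2: isolating one parity.* Suppose that $g=\sum c_ih_i\in\operatorname{span}_{n,B}\mathcal H_d$ satisfies $\|f-g\|\le1/(100\sqrt m)$. Let $g_j$ be the sum of the terms $c_ih_i$ with $j\in J(h_i)$, and let $n_j$ be the number of these terms. Then $\sum n_j\le ALn$ and $\sum\|g_j\|\le ALB$.

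By orthogonality and the Cauchy-Schwarz inequality, $\sum\|P_j(f-g)\|\le1/100$. By (6), $\sum\|P_j(g-g_j)\|\le1/100$. Hence $\sum\|P_j(\chi_{S_j}-mg_j)\|\le m/50$. By Markov's inequality, some $j$ satisfies all three bounds
$$n_j\le4ALn/m,\qquad\|mg_j\|\le4ALB,\qquad\|P_j(\chi_{S_j}-mg_j)\|\le0.08.$$
Put $u=1-m\chi_{S_j}g_j$. Then $\|u\|\le5ALB$ and $\sum_{|T|\le d/50}\hat u(T)^2\le0.08^2$.

*Step 3: a random subcube.* Choose $K\le CL$ with $e^{-K/50}(5ALB)^2\le0.01$. Let $I$ contain each coordinate independently with probability $\rho=\min(1,K/d)$, and let $x$ be uniform. The average of $u$ over $[x,I]$ has mean square
$$\sum_T(1-\rho)^{|T|}\hat u(T)^2\le0.08^2+0.01<0.02.$$
This average equals 1 whenever $g_j$ is constant on $[x,I]$ and $I$ meets $S_j$. The latter condition fails with probability at most $e^{-K/4}\le0.01$. So $g_j$ is nonconstant with probability more than $1/2$, and Lemma 5.4 gives $8Kn_j/\sqrt d\ge1/2$. Consequently
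$$m\le64ALKn/\sqrt d.$$

The numbers $A,L,K$ do not depend on $m$. Take $m=\lfloor64ALKn/\sqrt d\rfloor+1$, which is at most $2^{d/16}$ for large $d$. Then no such $g$ exists, so
$$\|f-\operatorname{span}_{n,B}\mathcal H_d\|\ge\frac1{100\sqrt m}\ge\frac{c\,d^{1/4}}{\sqrt n\,\log2B}.\qquad\square$$
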